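# The Computational Price of Dynamic Treatment on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who treats one node per period on a network of $N$ nodes faces a control problem with $2^N$ states. Existing methods compress the state and leave the resulting loss unquantified. We determine the smallest loss that an efficient method can guarantee in the dynamic Ising model. Let $\lambda$ bound the total influence received by a node, and let $\mu(\lambda)$ be the largest root of $\mu=\tanh(\lambda\mu)$, the Curie–Weiss spontaneous magnetization. We give a policy whose average adoption rate is within $\mu(\lambda)+\varepsilon$ of the unrestricted full-history optimum, on every network and at every horizon. It can be learned from one observational panel. Conversely, guaranteeing any constant below $\mu(\lambda)$ is PSPACE-hard, even with known parameters and nonnegative peer effects. For $\lambda<1$ we have $\mu(\lambda)=0$, and with a fixed number of treatment bins the algorithm is a fully polynomial approximation scheme. Node-level targeting admits no such scheme at any positive $\lambda$, under the randomized exponential time hypothesis. The main tool is a fully polynomial planner for undiscounted Markov decision processes with few actions and fading memory.

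## 1 Introduction

Under network interference, the value of a treatment depends on the current outcomes of the whole population and on the treatments that will follow. A planner who chooses whom to treat and when must therefore solve a dynamic program over all adoption patterns.

Consider an outreach program that visits one household each week. If peer effects are weak, the trace of a visit fades, and one expects planning to be manageable. If they are strong, a few visits in the right order may shift the whole village, and it is unclear how to find them. The planner needs to know where the first regime ends and how much welfare is at stake beyond it.

Nar, Li, Ročková and Toulis (2026) formalize this problem with a dynamic Ising model observed along one trajectory. Their target is the best policy that uses the full history. Their method, Q-Ising, compresses the history into bin averages and applies offline reinforcement learning. Its regret bound is relative to the best policy on the compressed state, and it contains abstraction and approximation errors that enter as assumptions. This leaves open whether any efficient method can approach the original target.

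Related work comes from three directions.

- **Policy on networks.** Static targeting is studied by Kempe et al. (2003) and Viviano (2025). Chen and Mossel (2024) prove a computational phase transition for choosing a constant number of seeds in the equilibrium Ising model. Qu et al. (2020) study long-run control of weakly interacting networks and find approximate stationary points among localized policies.
- **Planning in large state spaces.** The random grids of Rust (1997) need transition densities that are very restrictive in high dimension (Bray, 2022). Sparse sampling (Kearns et al., 2002) is exponential in the horizon. The multilevel method of Beck et al. (2025) is polynomial for a fixed discount factor, but its exponent grows as discounting vanishes. Pla et al. (2026) plan over windows of sampled noise, which is polynomial for a fixed window length. Golowich et al. (2023) use fading memory to plan in quasi-polynomial time under partial observation.
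- **Hardness.** Games against nature (Papadimitriou, 1985) make general factored control problems intractable and obstruct compact policies (Allender et al., 2002).

Table 1 in Appendix A compares the closest results.

We show that the best per-period regret attainable in polynomial time is exactly $\mu(\lambda)$, unless PSPACE $=$ BPP. It is zero up to $\lambda=1$ and grows like $\sqrt{3(\lambda-1)}$ just above that point. At $\lambda=1.1$ it is already about fifty percentage points of adoption.

The algorithm replaces bin averages by upper and lower envelopes of the outcomes. These form a process that forgets its past after finitely many periods. We then solve this process with multilevel simulation trees. The leaves of such a tree do not depend on its root, so their values can be computed once and stored. This is what removes the exponential dependence on the horizon.

Section 2 states the problem and Section 3 describes the method. Section 4 gives the results, which are proved in Appendices B and C.

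## 2 Framework and Problem Formulation

**Setting and timing.** We use the model of Nar et al. (2026). An observed undirected graph on $[N]$ has neighborhoods $\mathcal N_i$ and maximum degree $\Delta$. In period $t$ a node $a_t$ is treated and outcomes $y_t\in\{0,1\}^N$ are drawn. Given the past and $a_t$, the outcomes are independent, and $y_{i,t}=1$ with probability $p_i(y_{t-1},a_t)$, where

$$p_i(y,a)=\sigma\Big(\beta_i(a)+\sum_{j\in\mathcal N_i\cup\{i\}}\gamma_{ij}y_j\Big),\qquad \beta_i(a)=\beta_{0,i}+\beta_{1,i}\mathbf 1_{a=i}+\beta_{3,i}\mathbf 1_{a\in\mathcal N_i}.\tag{1}$$

Here $\sigma$ is the logistic function and $\gamma_{ii}$ is the persistence coefficient. Coefficients may have either sign, and $\gamma_{ij}$ may differ from $\gamma_{ji}$. The model has *strength at most $\lambda$* if

$$\max_i\ \tfrac14\sum_j|\gamma_{ij}|\le\lambda .$$

**Policy class.** The nodes are partitioned into $K\ge2$ bins $\mathcal B_1,\dots,\mathcal B_K$. In deployment period $h$ the planner sees $Z_h=(y_{0:h-1},a_{1:h-1})$ and chooses a bin $b_h$, possibly at random. The treated node $a_h$ is uniform in that bin. Node-level targeting is the case $K=N$. A model is *bin-shared* if its coefficients depend on nodes only through their bins. Our upper bounds do not require this.

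**Data.** The planner has one panel $\{y_0,(a_t,y_t)_{t\le T}\}$ generated by (1) under a historical policy.

**Welfare and regret.** With $r_h=N^{-1}\sum_i y_{i,h}$, define

$$W_H(\pi)=\mathbb E^\pi\sum_{h=1}^H r_h,\qquad \operatorname{Reg}_H(\pi)=\frac1H\Big[\sup_{\pi'}W_H(\pi')-W_H(\pi)\Big].$$

The supremum is over all full-history policies. The deployment state $y_0$ is arbitrary and need not resemble any state in the panel.

**Computation.** We treat $\lambda$ as a fixed rational number. Arithmetic, evaluations of $\sigma$ and uniform draws have unit cost. The planner uses its random draws only in threshold comparisons, so finite precision adds polynomial overhead.

## 3 Methodology

The method has three stages. We estimate the model, construct a latent state with finite memory, and solve the control problem for that state.

### 3.1 Stage 1: Estimation

Suppose $|\beta_{0,i}|+|\beta_{1,i}|+|\beta_{3,i}|\le B$. For each node, maximize its logistic log-likelihood to additive accuracy $1$, subject to this bound and to $\sum_j|\gamma_{ij}|\le4\lambda$. This is a convex program. Write $\hat\beta,\hat\gamma,\hat p$ for the fitted model. Its error is

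$$\zeta=\max_{i,\,y,\,b}\ \mathbb E_{a\sim\operatorname{Unif}(\mathcal B_b)}\,|\hat p_i(y,a)-p_i(y,a)| .$$

If the parameters are known, this stage is skipped, no bound $B$ is needed, and $\zeta=0$.

### 3.2 Stage 2: Envelope States

After period $h$, the planner imputes the noise behind the outcomes. Let $\hat p=\hat p_i(y_{h-1},a_h)$. Independently across nodes, draw $U_{i,h}$ uniformly from $[0,\hat p]$ if $y_{i,h}=1$, and from $(\hat p,1]$ otherwise. Then

$$y_{i,h}=\mathbf 1\{U_{i,h}\le \hat p_i(y_{h-1},a_h)\}.\tag{2}$$

An *envelope* is a pair $e=(\ell,u)$ of vectors in $\{0,1\}^N$. Writing $\hat\gamma^\pm$ for positive and negative parts, set

$$\eta_i^-=\hat\beta_i(a)+\sum_j(\hat\gamma_{ij}^+\ell_j-\hat\gamma_{ij}^-u_j),\qquad \eta_i^+=\hat\beta_i(a)+\sum_j(\hat\gamma_{ij}^+u_j-\hat\gamma_{ij}^-\ell_j).$$

The updated envelope $G(e;a,U)$ has coordinates $\ell_i'=\mathbf 1\{U_i\le\sigma(\eta_i^-)\}$ and $u_i'=\mathbf 1\{U_i\le\sigma(\eta_i^+)\}$. This update is the bounding chain of perfect sampling (Huber, 2004; Bušić et al., 2013).

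The latent state $s_h=(e_h^1,\dots,e_h^w)$ holds one envelope of each *age* $k\le w$:

$$e_0^k=(y_0,y_0),\qquad e_h^k=G(e_{h-1}^{k-1};a_h,U_h),\qquad 1\le k\le w,\tag{3}$$

where $e_h^0=(\mathbf 0,\mathbf 1)$ for all $h$. Thus $e_h^k$ bounds $y_h$ using only the last $k$ treatments and noise vectors. The latent reward is the midpoint of the oldest envelope,

$$\rho(s)=\frac1{2N}\sum_i(\ell_i^w+u_i^w).$$

### 3.3 Stage 3: Planning with Stored Leaves

A *simulator* consists of a finite set $\mathcal S$, $K$ actions, an update $s'=f(s,b,\omega)$ with i.i.d. noise $\omega$, and a reward $\rho(s')\in[0,1]$. Its optimal values with $t$ periods remaining are

$$V_0=0,\qquad Q_t(s,b)=\mathbb E\big[(\rho+V_{t-1})(f(s,b,\omega))\big],\qquad V_t(s)=\max_bQ_t(s,b).$$

It has *memory $w$* if the state after $w$ updates is determined by those $w$ actions and noises, whatever the starting state. Recursion (3), with $a$ uniform in the chosen bin and $U$ uniform on $[0,1]^N$, is a simulator on $\{0,1\}^{2Nw}$ with memory $w$. We call it the *envelope simulator*.

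To look ahead to a terminal function $g$, we use a finite-depth version of the multilevel estimator of Beck et al. (2025), which builds on multilevel Monte Carlo (Giles, 2008). Put $m_k=18K\cdot8^k$ and $\hat F_{j,-1}=0$. For $n\ge0$ put $\hat F_{0,n}=\rho+g$, and for $j\ge1$ define

$$\hat q_{j,n}(s,b)=\sum_{l=0}^n\frac1{m_{n-l}}\sum_{i=1}^{m_{n-l}}\big(\hat F_{j-1,l}-\hat F_{j-1,l-1}\big)\big(f(s,b,\omega_{b,l,i})\big),\tag{4}$$

$$\hat F_{j,n}(s)=\rho(s)+\max_b\hat q_{j,n}(s,b).$$

All noises, and all occurrences of $\hat F$ on the right of (4), are independent. The actions and noises label a tree of depth $j$. The tree is drawn once and can then be evaluated from any root $s$.

Fix a length $L$, an accuracy $\alpha\le1$ and a failure probability $\delta$. Let $n$ be the least integer with $2^n\ge2^{w+1}L^2/\alpha$. Let $R$ be the least odd integer with $R\ge8\log(|\mathcal S|KL/\delta)$. Starting from $\hat V_0=0$, do the following for $t=1,\dots,L$.

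1. Set $j=\min(t,w)$ and $g=\hat V_{t-j}$. Draw $R$ fresh trees for $\hat q_{j,n}$.
2. If $t>w$, the states at depth $w$ do not depend on the root. Evaluate $g$ at these states and store the results. If $t\le w$, then $g=0$.
3. Define $\hat Q_t(s,b)$ as the median of the $R$ estimates, clipped to $[0,t]$. Put $\hat V_t=\max_b\hat Q_t$.

Because of step 2, evaluating $\hat Q_t$ at a new state never calls $\hat Q_{t-w}$.

**Algorithm 1 (envelope planning).**

1. Let $d_0=1$ and $d_{k+1}=\tanh(\lambda d_k)$. Let $w\ge1$ be the least integer with $d_w\le\mu(\lambda)+\varepsilon/4$.
2. Build $\hat Q_1,\dots,\hat Q_L$ for the envelope simulator, with $L=\lceil4w/\varepsilon\rceil$, $\alpha=\varepsilon/8$ and $\delta=\varepsilon/4$.
3. Split the horizon into consecutive segments of length $L$, the last possibly shorter.
4. In period $h$, with $t$ periods left in the segment including $h$, choose $b_h\in\arg\max_b\hat Q_t(s_{h-1},b)$. Observe $(a_h,y_h)$, impute $U_h$, and update $s_h$ by (3).

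## 4 Theory

Throughout, $\varepsilon\in(0,1/2)$ and $\Lambda=\sum_{k=0}^{w-1}\lambda^k$.

**Theorem 1 (Attainable regret).** *Let the fitted model have strength at most $\lambda$. For every network, partition, initial state and horizon, the policy $\hat\pi$ of Algorithm 1 satisfies*

$$\operatorname{Reg}_H(\hat\pi)\le\mu(\lambda)+\varepsilon+3\Lambda\zeta .$$

*Preprocessing and each decision take time independent of $H$, namely*

$$N^{O(1)}(1/\varepsilon)^{O_\lambda(\log K)}\quad\text{if }\lambda\ne1,\qquad N^{O(1)}K^{O(1/\varepsilon^2)}\quad\text{if }\lambda=1 .$$

For fixed $\varepsilon$ the time is polynomial even when $K=N$. For fixed $K$ and $\lambda<1$ it is polynomial in $1/\varepsilon$ as well. This matters because one treatment often moves the adoption rate by only $O(1/N)$. With known parameters we may take $\varepsilon=0.01/N$ and come within one hundredth of an adopter per period, still in polynomial time.

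**Proposition 2 (One panel suffices).** *Let the true model satisfy the constraints of Stage 1, and let $T\ge2$. Suppose the historical policy satisfies $\mathbb P(a_t=a\mid Z_t)\ge p_0/|\mathcal B_b|$ for all $t$, $b$ and $a\in\mathcal B_b$. Then, with probability at least $1-\delta'$,*

$$\zeta\le C_{B,\lambda}\,(\Delta+1)\sqrt{\frac{\log(NT/\delta')}{p_0T}} .$$

We have $\Lambda\le1/(1-\lambda)$ for $\lambda<1$, and $\Lambda$ is polynomial in $1/\varepsilon$ for each fixed $\lambda\ge1$. Regret $\mu(\lambda)+2\varepsilon$ is therefore attained from a panel of length polynomial in $\Delta$, $\log N$, $1/p_0$ and $1/\varepsilon$, whatever the horizon. No mixing or state-coverage condition is needed.

The next theorem shows that the term $\mu(\lambda)$ cannot be reduced.

**Theorem 3 (The magnetization is unavoidable).** *Fix $\lambda>1$ and $\varepsilon>0$, and write $\mu=\mu(\lambda)$. Consider known bin-shared models of strength at most $\lambda$, with $K\le12$, nonnegative peer and treatment effects, coefficients of size $O(\lambda)$, $y_0=\mathbf 0$, and $H$ given in unary. It is PSPACE-hard to distinguish*

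$$\sup_\pi\frac{W_H(\pi)}H\ge\frac{1+\mu}2-\varepsilon\qquad\text{from}\qquad\sup_\pi\frac{W_H(\pi)}H\le\frac{1-\mu}2+\varepsilon .$$

*Consequently, for any constant $\mu'<\mu$:*

*(a) If a randomized algorithm attains regret at most $\mu'$ in time $\operatorname{poly}(N,H)$, then PSPACE $=$ BPP.*

*(b) If every such model merely admits a policy with regret at most $\mu'$ that is computed by a circuit of size $\operatorname{poly}(N,H)$, then PSPACE $=$ MA.*

Part (b) covers any efficiently computable state summary followed by a neural network of polynomial size, however it is trained. The abstraction loss in a method such as Q-Ising therefore cannot vanish on all networks with $\lambda>1$, unless these classes collapse.

The running time in Theorem 1 has two features that also cannot be removed: the factor $\log K$ in the exponent, and the exception at $\lambda=1$.

**Theorem 4 (Cost of node-level targeting).** *Let $K=N$ and let the parameters be known.*

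*(a) Fix $\lambda\in(0,1]$. Under the randomized exponential time hypothesis, no algorithm attains regret $\varepsilon$ in time $(NH/\varepsilon)^{o(\log(1/\varepsilon))}$.*

*(b) For $\lambda=1$, attaining regret $\varepsilon$ in time quasi-polynomial in $NH/\varepsilon$ would put NP in randomized quasi-polynomial time.*

Bins are usually justified by data coverage and fairness. Theorems 1 and 4 add a computational reason: below the threshold, they separate polynomial from quasi-polynomial time.

Stage 3 does not use the Ising structure, and we state its guarantee separately.

**Theorem 5 (Finite-memory planning).** *For any simulator with memory $w$, with probability at least $1-\delta$,*

$$|\hat Q_t(s,b)-Q_t(s,b)|\le\alpha\qquad\text{for all }t\le L,\ s\in\mathcal S,\ b\in[K].$$

*A query takes $O(M)$ operations and simulator calls, and preprocessing takes $O(LM^2)$, where*

$$M=(1728K^2)^w\,(L^2/\alpha)^4\log(|\mathcal S|KL/\delta).$$

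The base of the exponential does not depend on the accuracy. Logarithmic memory therefore costs only polynomial time, which gives the following general result.

**Corollary 6 (Fading memory).** *Let $A\ge1$ and $q<1$. Suppose that any two copies of a simulator, driven by the same noise and the same adapted actions, satisfy $\mathbb E|\rho(s_k)-\rho(s_k')|\le Aq^k$ for all $k$. Then per-period regret $\varepsilon$ is attainable at every horizon with $(\log|\mathcal S|)^{O(1)}(A/\varepsilon)^{O_q(\log K)}$ operations and simulator calls per decision.*

**Remark (SIS dynamics).** Consider the churn, seeding and spreading dynamics simulated by Nar et al., with the seed drawn uniformly from the bin. Let $\delta_i$ and $\beta_i$ be the churn and spread rates. Set $C_{jj}=1-\delta_j$ and $C_{ji}=\beta_i(1-\delta_i)$ for $i\in\mathcal N_j$. By a union bound, the disagreement probabilities of two copies after $k$ periods are at most $C^k\mathbf 1$. Corollary 6 thus applies with $A=1$ whenever $\|C\|_2<1$.

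## 5 Conclusion

For dynamic Ising networks of a given strength, the worst-case price of efficient computation is the spontaneous magnetization. Up to the critical strength, the full-history optimum can be learned from one panel and approximated as closely as desired. Above it, no choice of state representation removes the loss.

These are results about what is possible. The polynomial exponents are large, and we report no experiments. The lower bounds concern worst-case networks and do not contradict good performance on particular villages. They also use asymmetric influence, so the exact price for symmetric couplings remains open. So does the precise dependence on $\varepsilon$ at $\lambda=1$.

## Appendix A. Tables

**Table 1.** Closest results.

| Work | Setting | Benchmark | Guarantee |
|---|---|---|---|
| Nar et al. (2026) | Dynamic Ising | Best policy on a compressed state | Regret includes assumed abstraction errors |
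| Chen and Mossel (2024) | Equilibrium Ising, one period | Best constant-size seed set | Tractability threshold |
| Qu et al. (2020) | Weakly coupled network | Localized policies | Approximate stationary point |
| Beck et al. (2025) | General, discounted | Optimal values | Polynomial for a fixed discount |
| This paper | Dynamic Ising, any strength and horizon | Full-history optimum | Regret $\mu(\lambda)+\varepsilon$, matching hardness |

## Appendix B. Regret Analysis

### B.1 Auxiliary Lemmas

**Lemma 7 (Multilevel look-ahead).** *Define $F_0=\rho+g$, $q_j(s,b)=\mathbb EF_{j-1}(f(s,b,\omega))$ and $F_j=\rho+\max_bq_j$. Suppose $0\le F_j\le L$ for $j<J$. Then, for $1\le j\le J$, $n\ge0$ and every $s$,*

$$\Big\|\max_b|\hat q_{j,n}(s,b)-q_j(s,b)|\Big\|_{L^2}\le L\,2^{j-n}.$$

*The tree for $\hat q_{j,n}$ has size at most $(108K^2)^j16^n$, and it evaluates $g$ only at depth $j$.*

*Proof.* We use induction on $j$. For all $l\ge-1$ and all $s$,

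$$\|\hat F_{j-1,l}(s)-F_{j-1}(s)\|_{L^2}\le L\,2^{j-1-l}.\tag{5}$$

For $l=-1$ this holds because $F_{j-1}\le L$. For $l\ge0$ the left side is zero if $j=1$, and otherwise (5) follows from the induction hypothesis.

Put $x=L2^{j-1-n}$. The mean of (4) telescopes to $\mathbb E\hat F_{j-1,n}(f(s,b,\omega))$, so its bias is at most $x$. By (5), a summand at level $l=n-k$ has $L^2$ norm at most $3x2^k$. The summands are independent, so

$$\operatorname{Var}\hat q_{j,n}(s,b)\le\sum_{k\ge0}\frac{9x^24^k}{18K\,8^k}=\frac{x^2}K .$$

The largest of the $K$ centered errors thus has $L^2$ norm at most $x$. Adding the bias gives $2x$, as claimed.

Let $c_{j,n}$ count the transitions and leaves, with $c_{0,n}=1$ for $n\ge0$ and $c_{j,-1}=0$. By induction,

$$c_{j,n}\le K\sum_{l=0}^nm_{n-l}(1+c_{j-1,l}+c_{j-1,l-1})\le54K^2(108K^2)^{j-1}\sum_{l=0}^n8^{n-l}16^l\le(108K^2)^j16^n .$$

The function $g$ enters only through $\hat F_{0,\cdot}$, which is reached after exactly $j$ transitions. ∎

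**Lemma 8 (Segments).** *Consider a controlled process $s_h\in\mathcal S$ with a fixed start. Suppose that, under every policy and for all $h$ and $t\le L$,*

$$\big|\mathbb E[(\rho+V_{t-1})(s_h)\mid\text{past},b_h]-Q_t(s_{h-1},b_h)\big|\le\xi .\tag{6}$$

*Suppose also that $\max V_t-\min V_t\le D$ and $\|\hat Q_t-Q_t\|_\infty\le\alpha$ for $t\le L$. Then the rule in steps 3–4 of Algorithm 1 brings $H^{-1}\mathbb E\sum_h\rho(s_h)$ within $2\xi+2\alpha+D/L$ of its supremum over policies.*

*Proof.* Take a segment of length $t$ that starts in state $s$. Since $Q\le V$, telescoping (6) shows that any policy earns at most $V_t(s)+t\xi$ in conditional expectation. The greedy action satisfies $Q\ge V-2\alpha$, so the greedy rule earns at least $V_t(s)-t(\xi+2\alpha)$.

Two policies begin the first segment in the same state. There are at most $H/L$ later segments, and in each the starting values differ by at most $D$. Summing over segments proves the claim. ∎

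In the next two lemmas an arbitrary policy runs on the true network, and Stage 2 is carried out alongside it. Given the past and $a_h$, the imputed variables $U_{i,h}$ are independent. The variable $U_{i,h}$ has density $p_i/\hat p_i$ on $[0,\hat p_i]$ and $(1-p_i)/(1-\hat p_i)$ on $(\hat p_i,1]$, where both probabilities are evaluated at $(y_{h-1},a_h)$. Hence

$$d_{\mathrm{TV}}\big(U_{i,h},\operatorname{Unif}[0,1]\big)=|p_i-\hat p_i|.\tag{7}$$

The average of the right side over $a_h\in\mathcal B_{b_h}$ is at most $\zeta$.

**Lemma 9 (Envelope width).** *Under every policy and for every $h$,* $\ \mathbb E|r_h-\rho(s_h)|\le(d_w+\Lambda\zeta)/2$.

*Proof.* If $\ell\le y_{h-1}\le u$, then $\sigma(\eta_i^-)\le\hat p_i(y_{h-1},a_h)\le\sigma(\eta_i^+)$. By (2) and induction, $\ell_h^k\le y_h\le u_h^k$ for all $h$ and $k$.

Let $D_k=\sup_{i,h}\mathbb E(u_{i,h}^k-\ell_{i,h}^k)$, so that $D_0=1$. An update leaves node $i$ undecided exactly when $\sigma(\eta_i^-)<U_i\le\sigma(\eta_i^+)$. Among intervals of a given length, $\sigma$ increases most on the one centered at zero. Therefore

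$$\sigma(\eta_i^+)-\sigma(\eta_i^-)\le\tanh\Big(\frac{\eta_i^+-\eta_i^-}4\Big)=\tanh\Big(\frac14\sum_j|\hat\gamma_{ij}|(u_j-\ell_j)\Big).$$

The right side does not depend on the treatment. Jensen's inequality and (7) give $D_k\le\tanh(\lambda D_{k-1})+\zeta$. The map $x\mapsto\tanh(\lambda x)$ is increasing and $\lambda$-Lipschitz, so $D_w\le d_w+\Lambda\zeta$. Finally, $|r_h-\rho(s_h)|\le(2N)^{-1}\sum_i(u_{i,h}^w-\ell_{i,h}^w)$. ∎

**Lemma 10 (Transfer to the true network).** *For the values of the envelope simulator, (6) holds on the true network with $\xi=\Lambda\zeta$. Moreover, $\max V_t-\min V_t\le w$.*

*Proof.* Index the $2Nw$ coordinates of a state by $c$. Call $F$ *$v$-Lipschitz* if $|F(s)-F(s')|\le\sum_cv_c|s_c-s_c'|$. The reward $\rho$ is $v^0$-Lipschitz, where $v^0$ puts weight $1/(2N)$ on each coordinate of age $w$. Thus $\|v^0\|_1=1$.

Each updated coordinate has the form $\mathbf 1\{U_i\le\sigma(\eta_c)\}$. For age $k\ge2$, $\eta_c$ is affine in the coordinates of age $k-1$, and for age $1$ it does not depend on the state. Let $C_{cc'}$ be one quarter of the absolute coefficient of $s_{c'}$ in $\eta_c$. The rows of $C$ sum to at most $\lambda$, and $C^w=0$.

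Since $\sigma'\le1/4$, using the same noise from two states shows that if $F$ is $v$-Lipschitz, then $s\mapsto\mathbb EF(f(s,b,\omega))$ is $C^\top v$-Lipschitz. Put $v=\sum_{k<w}(C^\top)^kv^0$. Then $v^0+C^\top v=v$ and $\|v\|_1\le\Lambda$. Maxima preserve the Lipschitz property, so by induction $\rho+V_t$ is $v$-Lipschitz for every $t$.

Given the past and $a_h$, couple each $U_{i,h}$ maximally with a uniform variable, independently across $i$. By (7), each coordinate of the actual update differs from the simulated update with probability at most $\zeta$, after averaging over $a_h$. This proves (6) with $\xi=\|v\|_1\zeta$.

For the last claim, note that $V_t$ is also the optimal value over policies that observe past noise. A planner who starts from $s'$ can therefore play the actions of an optimal policy started from $s$ under the same noise. The two states agree from period $w$ on, so $V_t(s')\ge V_t(s)-w$. ∎

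### B.2 Proof of Theorem 5

Fix $t$, let $j=\min(t,w)$, and condition on the trees drawn before step $t$. Then $g=\hat V_{t-j}$ is a fixed function from all of $\mathcal S$ to $[0,t-j]$, and Lemma 7 applies with $J=j$.

For each $(s,b)$, one tree has $L^2$ error at most $\alpha/(2L)$. It therefore misses $q_j(s,b)$ by more than $\alpha/L$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}$. A union bound over $(t,s,b)$ shows that all medians are accurate with probability at least $1-\delta$.

The exact look-ahead $q_j$ is nonexpansive in $g$ for the supremum norm, and it equals $Q_t$ when $g=V_{t-j}$. Clipping cannot increase the distance to $Q_t\in[0,t]$. Hence

$$\|\hat Q_t-Q_t\|_\infty\le\alpha/L+\|\hat V_{t-j}-V_{t-j}\|_\infty ,$$

and induction gives the bound $t\alpha/L\le\alpha$.

Since $2^n\le2^{w+2}L^2/\alpha$, the $R$ trees of step $t$ have total size $O(M)$. A query traverses them once and reads the stored values. Filling the table for step $t$ takes $O(M)$ queries to $\hat V_{t-w}$, so preprocessing takes $O(LM^2)$. ∎

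### B.3 Proof of Theorem 1

On the event of Theorem 5, Lemmas 8 and 10 bound the per-period loss in latent reward by $2\Lambda\zeta+2\alpha+w/L$. The complementary event adds at most $\delta$. Apply Lemma 9 once to $\hat\pi$ and once to the competing policy. This gives

$$\operatorname{Reg}_H(\hat\pi)\le d_w+3\Lambda\zeta+2\alpha+\frac wL+\delta\le\mu(\lambda)+\varepsilon+3\Lambda\zeta .$$

We have $\log_2|\mathcal S|=2Nw$, and a simulator call costs $O(wN^2)$. By Theorem 5 the running time is $(N/\varepsilon)^{O(1)}K^{O(w)}$. It remains to bound $w$.

Let $\varphi(x)=\tanh(\lambda x)$ and $\mu=\mu(\lambda)$. The function $\varphi$ is increasing and strictly concave on $[0,1]$, so $0\le d_k-\mu\le\varphi'(\mu)^k$. If $\lambda<1$, then $\varphi'(\mu)=\lambda<1$. If $\lambda>1$, then $\varphi'(\mu)<\varphi(\mu)/\mu=1$. In both cases $w=O_\lambda(\log(1/\varepsilon))$.

If $\lambda=1$, the inequality $\tanh x\le x-x^3/5$ on $[0,1]$ gives $d_{k+1}^{-2}\ge d_k^{-2}+2/5$. Hence $w\le\lceil40/\varepsilon^2\rceil$. ∎

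### B.4 Proof of Corollary 6

Copying actions as in Lemma 10 gives $\max V_t-\min V_t\le D:=A/(1-q)$. Put $L=\lceil4D/\varepsilon\rceil$, and let $w\ge1$ be least with $LAq^w\le\varepsilon/16$.

Fix a reference state $s^0$. Define an auxiliary simulator on $\mathcal S^w$ by the simultaneous updates $s^k\leftarrow f(s^{k-1},b,\omega)$, with reward $\rho(s^w)$. It has memory $w$. Start it at $(s,\dots,s)$. Before period $w$, its last component equals the original process started at $s$. From period $w$ on, it is a copy restarted from $s^0$ exactly $w$ periods earlier.

Under any adapted actions, the expected rewards therefore differ by at most $Aq^w$ per period. So the auxiliary $Q_t$ at $(s,\dots,s)$ is within $\varepsilon/16$ of $Q_t(s,\cdot)$ for $t\le L$. Apply Theorem 5 with $\alpha=\varepsilon/16$ and $\delta=\varepsilon/4$. Then apply Lemma 8 to the original process with $\xi=0$ and accuracy $\varepsilon/8$. ∎

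### B.5 Proof of Proposition 2

Fix a node $i$ and write its linear predictor as $\theta\cdot\phi(y,a)$, where $\phi\in\{0,1\}^d$ and $d\le\Delta+4$. Let $B'=B+4\lambda$ and $\kappa=\sigma'(B')$. Let $\mathcal G_t$ be generated by everything observed before $y_{t-1}$ is drawn. For $\|v\|_1\le2B'$ put $z_t=v\cdot\phi(y_{t-1},a_t)$ and

$$X(v)=\sum_{t=1}^T\big(y_{i,t}-p_i(y_{t-1},a_t)\big)z_t,\qquad A(v)=\sum_{t=1}^Tz_t^2,\qquad\bar A(v)=\sum_{t=2}^T\mathbb E[z_t^2\mid\mathcal G_t].$$

*Error along the panel.* The logistic loss has curvature at least $\kappa$ on $[-B',B']$. The estimation error $\hat v=\hat\theta-\theta$ therefore satisfies $\kappa A(\hat v)/2\le X(\hat v)+1$.

For fixed $v$ and $x>0$, each of the inequalities

$$X(v)\le\frac\kappa4A(v)+\frac x{2\kappa},\qquad\bar A(v)\le2A(v)+8B'^2x$$

fails with probability at most $e^{-x}$. For the first, Hoeffding's lemma gives $\mathbb E\exp(2\kappa X-\kappa^2A/2)\le1$. For the second, apply $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ conditionally to $Y=z_t^2/(4B'^2)\in[0,1]$.

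Take a $1/T$-net of the $\ell_1$ ball, of size at most $(1+4B'T)^d$. Moving to the nearest net point changes $X$ by at most $1$, and changes $A$ and $\bar A$ by at most $4B'$. Choose $x=d\log(1+4B'T)+\log(2N/\delta')$. With probability at least $1-\delta'$ we then have $\bar A(\hat v)\le C_{B,\lambda}\,x$ for all nodes simultaneously.

*Error at every state.* Write $v\cdot\phi(y,a)=c(a)+g\cdot y$. Given $\mathcal G_t$, with $t\ge2$, the coordinates of $y_{t-1}$ are independent, with some mean $m$ and variances at least $\kappa$. For any bin, with $a$ uniform in it,

$$\mathbb E[z_t^2\mid\mathcal G_t]\ge p_0\Big[\mathbb E_a(c(a)+g\cdot m)^2+\kappa\|g\|_2^2\Big].$$

Every $y\in\{0,1\}^N$ satisfies $(c(a)+g\cdot y)^2\le2(c(a)+g\cdot m)^2+2d\|g\|_2^2$. Averaging over $t$ gives, for all $v$, $y$ and bins,

$$\mathbb E_a\big(v\cdot\phi(y,a)\big)^2\le\frac{2d\,\bar A(v)}{p_0\kappa(T-1)} .$$

Take $v=\hat v$, and use $\sigma'\le1/4$ and the Cauchy–Schwarz inequality. ∎

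## Appendix C. Proofs of the Lower Bounds

We use spins $x_i=2y_i-1$. A node with *field* $c_i+\sum_jJ_{ij}x_j$ has next spin with mean $\tanh$ of that field. This is model (1) with $\gamma_{ij}=4J_{ij}$ and $\beta_{0,i}=2c_i-2\sum_jJ_{ij}$. The strength is $\max_i\sum_j|J_{ij}|$.

A *block* is a set of nodes with a common field, and its *value* is its average spin. A block is completely joined to its parent blocks. A COPY block has field $\lambda z$, where $z$ is the previous value of its one parent.

### C.1 Proof of Theorem 3

We build a circuit from noisy blocks and restore the signal after each gate, following von Neumann (1956). The use of interactive proofs follows Allender et al. (2002). The within-bin randomization supplies the verifier's coins.

**Step 1: the game.** For a Boolean circuit $\Psi$, let

$$\operatorname{val}\Psi=\max_{g_1}\mathbb E_{u_1}\cdots\max_{g_n}\mathbb E_{u_n}\Psi(g_1,u_1,\dots,g_n,u_n),$$

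where the $g_j$ are bits and the $u_j$ are fair coins. Every PSPACE language has a public-coin interactive proof with perfect completeness (Shamir, 1992; Arora and Barak, 2009, Ch. 8). Equivalently, it is PSPACE-hard to distinguish $\operatorname{val}\Psi=1$ from $\operatorname{val}\Psi\le1/2$.

Fix a rational $\tau>0$ with $\tau\le\mu/6$ and $(4+\lambda)\tau\le\varepsilon$. After logarithmically many sequential repetitions, we may assume that $\operatorname{val}\Psi\le\tau/n$ in the second case.

**Step 2: reliable gates.** Let $\varphi(z)=\tanh(\lambda z)$ and $z_*=\frac12\tanh(\lambda\mu/6)$. Since $0<z_*<\mu$, we have $\varphi(z_*)>z_*$, and the iterates of $\varphi$ converge to $\mu$ uniformly on $[z_*,1]$. As $\varphi$ is Lipschitz, there are constants $R\ge1$ and $\tau'\in(0,z_*]$ with the following property:

> If $z_0,z_1,\ldots\in[-1,1]$ satisfy $z_0\ge z_*$ and $|z_{j+1}-\varphi(z_j)|\le\tau'$ for all $j$, then $z_j\ge z_*$ for all $j$, and $|z_j-\mu|\le\tau$ for all $j\ge R$.

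The mirror statement holds for negative values. Call a value *clean* if it is within $\tau$ of $\mu$ (true) or of $-\mu$ (false).

All blocks have $m$ nodes. Fix a rational $c\in[\lambda\mu/3,2\lambda\mu/3]$. AND and OR blocks have two parents, and their fields are

$$\lambda(z_1+z_2)/2-c\qquad\text{and}\qquad\lambda(z_1+z_2)/2+c$$

respectively. An input block has field $-c$, raised to $+c$ when a neighbor is treated. In that case we call it *lit*.

If the parents of an AND, OR or COPY block are clean, its field has the correct sign and magnitude at least $\lambda\mu/6$. The field of an input block always has this magnitude. Suppose every block value is within $\tau'$ of its conditional mean. Then such a block has the correct sign and magnitude at least $z_*$, and any chain of at least $R$ COPY blocks after it carries a clean and correct value.

**Step 3: the network.** There are four hub nodes $v_{gu}$ and four input blocks $I_{gu}$, for $g,u\in\{0,1\}$. The hub $v_{gu}$ is adjacent to all of $I_{gu}$. Each input block feeds a chain of $R+6(n-1)$ COPY blocks. We tap the chains at positions $R+3j$, for $0\le j\le2n-2$. The taps record which inputs were lit in $2n-1$ periods spaced three apart.

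Read a lit block $I_{gu}$ as the move $(g,u)$. Let $\Phi$ be a monotone circuit on the taps which, given $2n-1$ moves, is true exactly when $\Psi$ accepts some $n$ consecutive moves. Such a circuit of polynomial size exists: push negations to the inputs, and note that each literal is an OR of two taps.

Give $\Phi$ fan-in at most two, and insert COPY gates so that all paths from the taps to a given gate have equal length. Realize each gate by one block followed by $R$ COPY blocks. Attach an *audience* of COPY nodes to the output block, making up at least a fraction $1-\tau$ of all nodes.

Color the input blocks $0$, and give each child its parent's color plus one, modulo $3$. This is consistent because the taps are three apart. The bins are:

- the two pairs $\{v_{g0},v_{g1}\}$;
- the union of the input blocks;
- at most nine classes of the remaining nodes, by type and color.

A node of color $r$ has its parents in color $r-1$ and its children in color $r+1$. Give it coupling $J=\lambda/m$ (COPY) or $J=\lambda/(2m)$ (AND, OR) to neighbors of color $r-1$, and zero to all others. Input nodes have no couplings and have $\beta_3=4c$. All other treatment and persistence effects are zero. The model is thus bin-shared on an undirected graph, with $K\le12$ and strength $\lambda$.

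For some polynomial $D$ and every $h>D$, the output read by the audience in period $h$ traces back to input blocks within the preceding $D$ periods. Let $n_B$ be the number of blocks. By Hoeffding's inequality, the probability that some block in those periods deviates from its conditional mean by more than $\tau'$ is at most $2n_BDe^{-m\tau'^2/2}$. Choose $m$ to make this at most $\tau$, and set $H=\lceil D/\tau\rceil$.

Outside this event, the audience's adoption probability is within $\lambda\tau$ of $(1+\mu)/2$ if $\Phi$ is true, and within $\lambda\tau$ of $(1-\mu)/2$ if $\Phi$ is false.

**Step 4: the case $\operatorname{val}\Psi=1$.** Choosing the bin $\{v_{g0},v_{g1}\}$ plays the bit $g$ and reveals a fair coin $u$. The planner plays a winning strategy repeatedly, separately in each residue class of periods modulo $3$. Any $2n-1$ consecutive moves in a class contain a complete game, so $\Phi$ is always true. The first $D$ periods, the non-audience nodes and the deviation event each cost at most $\tau$. Hence $W_H/H\ge(1+\mu)/2-\varepsilon$.

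**Step 5: the case $\operatorname{val}\Psi\le\tau/n$.** The only neighbors of $I_{gu}$ are its hub and the first block of its chain. The four first blocks have equal size and lie in one bin. So, whichever bin is chosen, at most one input is lit, and $I_{g0}$ and $I_{g1}$ are equally likely to be lit.

In periods with no lit input, insert the move $(0,u)$ with a fresh coin $u$. This can only increase $\Phi$, by monotonicity. In the completed sequence, each coin is fair given the past and the accompanying bit. Therefore $\Psi$ accepts any fixed $n$ periods with probability at most $\operatorname{val}\Psi$. A union bound over $n$ windows shows that $\Phi$ is true in a given period with probability at most $\tau$. Hence every policy has $W_H/H\le(1-\mu)/2+\varepsilon$.

**Step 6: consequences.** Take $\varepsilon=(\mu-\mu')/3$. In the first case, a policy with regret at most $\mu'$ earns at least $(1-\mu)/2+2\varepsilon$ per period. In the second, no policy earns more than $(1-\mu)/2+\varepsilon$. Simulating the policy $O(\varepsilon^{-2})$ times distinguishes the cases, which proves (a). For (b), the prover sends the policy circuit and the verifier simulates it. ∎

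### C.2 Proof of Theorem 4

We reduce from deciding whether a graph $\Gamma$ on $n$ vertices has a $k$-clique.

**Construction.** Create a hub for each vertex. For every ordered edge $(v,v')$, lag $1\le j<k$ and sign $\varsigma=\pm1$, create a unit with the following parts.

- Two source nodes, adjacent to the hubs $v$ and $v'$ respectively. Each has field $0$, changed to $\varsigma$ when a neighbor is treated.
- A chain of $j$ COPY blocks of size $m_0$, fed by the first source.
- Two readout nodes with fields $-1\pm\lambda(x+x')/2$. Here $x$ is the spin of a fixed node in the last block, and $x'$ is the spin of the second source.

The network has $m$ copies of this whole collection of units, sharing the hubs. Its strength is $\lambda$. Take $y_0=\mathbf 0$ and $H=k+1$.

**Fixed schedules.** First consider a fixed schedule in which each period treats a hub or is idle. By spin symmetry, a source spin $\pm1$ produces mean spin $\pm\theta_j$ in the $j$th block $j$ periods later, for a constant $\theta_j$. The two readout means sum to $A_0+A_1xx'$, where

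$$2A_1=2\tanh1-\tanh(1-\lambda)-\tanh(1+\lambda)>0$$

by strict concavity. The spins $x$ and $x'$ are independent. Summing over $\varsigma$ cancels every term that is linear in the treatments. The welfare of the schedule is therefore

$$W^{(0)}+\frac{mA_1\tanh^2(1)}N\sum_{1\le s<t\le k}\theta_{t-s}\,\mathbf 1\{a_sa_t\in E(\Gamma)\},\tag{8}$$

where $W^{(0)}$ does not depend on the schedule.

Let $W^{(1)}$ be (8) with all indicators equal to one. For the choices of $m_0$ below, every $\theta_j$ is positive. If $\Gamma$ has a $k$-clique, some schedule attains $W^{(1)}$. Otherwise every schedule earns at most $W^{(1)}-g$, where

$$g=\Omega\Big(\frac{\min_{j<k}\theta_j}{n^2k^2m_0}\Big).$$

**Feedback does not help.** Generate all outcomes from independent uniform variables. Treating a non-hub node affects only one copy. Replacing all such treatments by idle periods therefore changes realized welfare by at most $H^2/m$.

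For each of the $(n+1)^H$ schedules, the copies contribute independent terms in $[0,H/m]$ to realized welfare, and the hubs' contribution does not depend on the schedule. By the sub-Gaussian maximal inequality, any policy exceeds the best schedule by at most

$$\frac{H^2}m+H\sqrt{\frac{H\log(n+1)}{2m}} .$$

This is at most $g/2$ for some $m=\operatorname{poly}(n,1/g)$.

A policy with regret $\varepsilon\le g/(4H)$ thus earns at least $W^{(1)}-g/4$ if there is a clique, and at most $W^{(1)}-g/2$ otherwise. Its welfare, $W^{(0)}$ and the $\theta_j$ can all be estimated with $\operatorname{poly}(n,1/g)$ simulations. This decides the clique problem.

**Part (a).** Take $m_0=1$, so that $\theta_j=(\tanh\lambda)^j$. Given a 3-coloring instance on $\nu$ vertices, split its vertices into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Let the vertices of $\Gamma$ be the proper colorings of single groups, and join compatible colorings of different groups. Pad $\Gamma$ to $n=k3^k$ vertices. Its $k$-cliques are the proper colorings of the instance.

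Since $k=O(\log n)$, we may take $N=n^{O(1)}$ and $\varepsilon=n^{-\Theta(1)}$. The excluded running time is then $n^{o(\log n)}=2^{o(\nu)}$. This would refute the randomized exponential time hypothesis (Impagliazzo et al., 2001).

**Part (b).** Let $\lambda=1$ and $m_0=4k^3$. Each block value has conditional standard deviation at most $m_0^{-1/2}$, and $\tanh$ is 1-Lipschitz. Hence $|\theta_j-d_j|\le j/\sqrt{m_0}$. The inequality $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$ gives $d_j\ge(1+j)^{-1/2}$. So $\theta_j\ge1/(2\sqrt k)$ for all $j<k$.

Thus $N$, $H$ and $1/\varepsilon$ are polynomial in $n$ for every $k\le n$. The clique problem is NP-complete, which proves (b). ∎
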